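# A Row–Column Proximal Predictor–Corrector Method with Nearly Optimal Sublinear Complexity for Monotone Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the matrix must be read to solve a monotone, possibly nonsymmetric, absolute value equation (AVE) $Ax-|x|=b$. We propose a line-search-free randomized method that reads one row and one column per iteration and never forms a full matrix–vector product. Let $L$ bound the Euclidean norms of the rows and columns of $A-I$. After $K$ iterations, the last iterate has maximum-norm residual $O(L\|x^*\|_1\log^2 n/K)$. If the monotonicity margin is $m>0$ and the solution has $s$ nonzero entries, restarting gives linear convergence, with $\widetilde O(sL/m)$ rows and columns read per halving of the error. In the sublinear range, both bounds are optimal up to logarithmic factors among all randomized methods, and deterministic row–column methods need quadratically more queries. The upper bounds hold with the absolute value replaced by any separable convex term, and so cover monotone linear complementarity problems.

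**Keywords:** absolute value equation; monotone inclusion; adaptive coordinate selection; last-iterate convergence; sparse solution; query complexity

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for a zero of

$$
\Phi(x):=Ax-|x|-b. \tag{1}
$$

Its connection with linear complementarity is developed in [1]. Newton, splitting and optimization methods are surveyed in [2]; block coordinate and randomized row methods appear in [3, 4].

Our starting point is the coordinate proximal predictor–corrector (CPPC) method of Wang and Xia [5]. They showed that $\Phi$ is monotone exactly when $\operatorname{sym}(A)\succeq I$, and combined a greedy one-coordinate predictor with a full-residual corrector. CPPC needs one matrix–vector product per iteration and has an $O(K^{-1/2})$ best-iterate bound whose constant grows with $n$. It performs best in experiments when the solution is localized, although its guarantees do not reflect this. Adaptive coordinate selection and wider classes of nonsmooth equations are left for future work in [5]. Liu and Xia [6] likewise ask for coordinate updates in both stages, and for last-iterate rates. Behind these questions lies a basic one: can the cost of a nonsymmetric monotone equation be governed by the size of its solution, rather than the size of its matrix?

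Existing methods give partial answers. Anchored, variance-reduced and block coordinate methods attain $O(1/K)$ rates, but their complexity bounds include at least one pass over the matrix [7–11]. Sampling methods for bilinear problems avoid that pass at the slower rate $K^{-1/2}$ [12, 13]. The closest work is that of Carmon, Jin, Sidford and Tian [14], whose bounds for matrix games use the same row and column norms as ours and exhibit the same alternative. For minimization problems, fully corrective greedy selection uses a number of coordinates proportional to the sparsity times the condition number [15], but its analysis needs an objective function. Sparse and sublinear solvers for nonsymmetric linear systems rely on compressible matrices [16], contractivity of $\ell_1$ type [17], or diagonal dominance [18].

We propose a row–column predictor–corrector (RCPC) method that needs only monotonicity. Let $L$ bound the row and column norms of $A-I$, let $D\ge\|x^*\|_1$, and let $\widetilde O$ hide logarithmic factors. RCPC reaches $\|\Phi(x)\|_\infty\le\epsilon$ after reading $\widetilde O(LD/\epsilon)$ rows and columns. With margin $m>0$, condition number $\kappa=L/m$ and an $s$-sparse solution, it halves the error after reading $\widetilde O(s\kappa)$ of them. We prove that every randomized method must read $\Omega(nLD/\epsilon)$ and $\Omega(ns\kappa)$ entries, respectively, whenever these numbers are at most $n^2$. We also prove that deterministic selection, greedy or otherwise, can require order $(LD/\epsilon)^2$ and $(s\kappa)^2$ rows and columns. To our knowledge, neither upper bound was known even for nonsymmetric monotone linear systems.

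Section 2 fixes the problem class, and Section 3 describes the method. Section 4 proves the two rates, and Section 5 proves the lower bounds.

## 2. Problem structure and hyperbolic potential

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th coordinate vector, $\mathbf 1_C$ for the indicator vector of a set $C$, and $\operatorname{sym}(M)=(M+M^\top)/2$. Scalar functions act on vectors componentwise.

### 2.1. Monotone splitting and residual

We treat the inclusion

$$
0\in\Phi(x):=Mx-b+\partial G(x),\qquad G(x)=\sum_{i=1}^n g_i(x_i), \tag{2}
$$

where each $g_i$ is proper, closed and convex. The splitting of [5] puts (1) in this form with $M=A-I$ and $g_i(t)=\min\{t,0\}^2$. Indicators of intervals give linear complementarity problems and box-constrained variational inequalities. These include the optimality systems of linear and convex quadratic programs.

Let $S$ be the solution set. We fix $x^*\in S$ and assume that $L,D>0$ are known and satisfy

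$$
\operatorname{sym}(M)\succeq0,\qquad
\max_j\max\{\|Me_j\|,\|M^\top e_j\|\}\le L,\qquad
\|x^*\|_1\le D. \tag{3}
$$

The row and column norms never exceed $\|M\|$. Accuracy is measured by

$$
r(x):=\inf\{\|v\|_\infty: v\in\Phi(x)\},
$$

which equals $\|Ax-|x|-b\|_\infty$ for the AVE. Since proximal maps are nonexpansive, $r(x)$ also bounds every component of the proximal residual of [5], for any stepsizes.

### 2.2. Scalar estimates

Set

$$
\beta:=D/n,\qquad \ell:=\log(4n),\qquad f(t):=\beta\cosh t .
$$

Then $|f'|\le f\le\beta+|f'|$. The inequality $e^\Delta\le1+\Delta+\Delta^2$ for $|\Delta|\le1$ gives

$$
f(t+\Delta)\le f(t)+f'(t)\Delta+f(t)\Delta^2,\qquad |\Delta|\le1. \tag{4}
$$

**Lemma 2.1.** For $z,\zeta\in\mathbb R$, let $u=f(z)+f(\zeta)$, $\delta=f'(z)-f'(\zeta)$ and $J=u-2f((z+\zeta)/2)\ge0$. Then

$$
|\delta|\le u,\qquad 2uJ=\delta^2+J^2,\qquad f(z)\le2f(\zeta)+2J .
$$

*Proof.* With $c=(z+\zeta)/2$ and $h=(z-\zeta)/2$, we have $u=2f(c)\cosh h$ and $\delta=2f(c)\sinh h$. Hence $u^2-\delta^2=(u-J)^2$, which gives the first two claims. For the third, add $e^z\le2e^\zeta+2(e^{z/2}-e^{\zeta/2})^2$ to the same inequality for $(-z,-\zeta)$, and multiply by $\beta/2$. ∎

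For $z,\zeta\in\mathbb R^n$, define

$$
U(z,\zeta):=\sum_i\bigl(f(z_i)+f(\zeta_i)\bigr),\qquad
P(z,\zeta):=U(z,\zeta)-\langle x^*,z+\zeta\rangle+2\ell D .
$$

**Lemma 2.2.** For all $z,\zeta$, we have $P(z,\zeta)\ge\frac12U(z,\zeta)+2D$.

*Proof.* For $|a|\le D$, the Fenchel–Young inequality gives

$$
at\le\tfrac\beta4e^{|t|}+|a|\log(4|a|/\beta)-|a|\le\tfrac12f(t)+(\ell-1)|a| .
$$

Take $a=x_i^*$ and $t=z_i,\zeta_i$, and sum. This yields $\langle x^*,z+\zeta\rangle\le\frac12U(z,\zeta)+2(\ell-1)D$. ∎

## 3. The row–column predictor–corrector method

### 3.1. The RCPC iteration

Choose a confidence parameter $0<\theta<1/2$ and set

$$
\bar V:=\frac{5\ell D}{\theta},\qquad \eta:=\frac1{48L\bar V}. \tag{5}
$$

Besides the iterate $x^k$ and a subgradient $\mu^k$, the method keeps two dual vectors $z^k,\zeta^k$ and a weight vector $\rho^k$. It also caches

$$
y^k:=f'(\zeta^k),\qquad My^k,\qquad
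\omega_j^k:=L^{-2}\sum_iM_{ij}^2|y_i^k| . \tag{6}
$$

The *predictor* reads no entry of $M$. It finds $\hat z^k,p^k,x^{k+1}$ and $\mu^{k+1}\in\partial G(x^{k+1})$ such that

$$
\begin{aligned}
\hat z^k&=z^k+\eta(b-My^k)-\eta\bigl[(k+1)\mu^{k+1}-k\mu^k\bigr],\\
p^k&=f'(\hat z^k),\qquad (k+1)x^{k+1}=kx^k+p^k .
\end{aligned} \tag{7}
$$

This system separates into scalar proximal problems. With $v=z^k+\eta(b-My^k+k\mu^k)$, it is the optimality condition for

$$
p_i^k=\arg\min_{p\in\mathbb R}\Bigl\{f^*(p)-v_ip+\eta(k+1)^2g_i\Bigl(\frac{kx_i^k+p}{k+1}\Bigr)\Bigr\}. \tag{8}
$$

The conjugate $f^*$ is finite, smooth, strictly convex and superlinear, so the minimizer exists and is unique.

For complementarity problems, $p_i^k=\max\{\beta\sinh v_i,-kx_i^k\}$. For the AVE, $\hat z_i^k=v_i$ if $kx_i^k+\beta\sinh v_i\ge0$. Otherwise $\hat z_i^k$ is the root of $t+2\eta\beta\sinh t=v_i-2\eta kx_i^k$. We count the solution of (8) as one scalar operation. The counts of matrix accesses do not depend on this convention.

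The *selection rule* uses

$$
\delta^k:=p^k-y^k,\qquad
\rho^{k+1}:=\rho^k+\eta L(\delta^k)^2,\qquad
w^k:=f(\hat z^k)+f(\zeta^k)+\omega^k+\rho^{k+1}. \tag{9}
$$

It draws $j=j_k$ with probability $\pi_j^k:=w_j^k/\|w^k\|_1$.

The *corrector* applies column $j$ and then averages the two dual variables in that coordinate:

$$
\xi_j^k:=\frac{\eta\delta_j^k}{\pi_j^k},\qquad
\tilde z:=\hat z^k-\xi_j^kMe_j,\qquad
z_j^{k+1}=\zeta_j^{k+1}:=\frac{\tilde z_j+\zeta_j^k}{2}. \tag{10}
$$

For $i\ne j$, it sets $z_i^{k+1}=\tilde z_i$ and $\zeta_i^{k+1}=\zeta_i^k$.

**Algorithm 1 (RCPC).**

1. Set $x^0=\mu^0=z^0=\zeta^0=0$ and $\rho^0=\beta\mathbf 1$. The vectors in (6) are then zero.
2. For $k=0,1,2,\ldots$:
   - solve the scalar problems (8) to obtain (7);
   - form (9) and draw $j_k$;
   - read row and column $j_k$ of $M$;
   - apply (10) and update (6).

The vector $\mu^0$ is only ever multiplied by $k=0$, so $0$ need not lie in $\operatorname{dom}G$. Since $y^k$ changes in one coordinate, $My^k$ is updated from column $j_k$ and $\omega^k$ from row $j_k$. An iteration therefore takes $O(n)$ scalar operations.

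### 3.2. Relation to CPPC and variance-reduced iterations

Like CPPC, the method treats the nonsmooth term exactly and updates a cached product by one column. The full product in the CPPC corrector is replaced by the estimate $\eta My^k+\xi_j^kMe_j$, whose conditional mean is $\eta Mp^k$.

Several ingredients are known. The estimate is of SAGA type [19], and pulling the iterate toward a reference point is used in [8, 9]. The function $f^*$ is the hyperbolic entropy [20]. The averaging in (7) and the term $H_k$ below come from Halpern's iteration and its potential analysis [21, 22]. Local-norm variance bounds, and sampling from the sum of the current and reference points, appear in [14]. Accumulated squares such as $\rho^k$ are familiar from AdaGrad [23].

The new element is the coupling of (9) with (10), which refreshes the reference point $y^k$ coordinate by coordinate at state-dependent rates. The term $\omega^k$ raises the rate of columns that act on heavily weighted coordinates. The decrease caused by averaging in (10) then pays for the entire sampling variance. The term $\rho^k$ keeps the total variance of each residual component logarithmic over the whole run.

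## 4. Convergence and rate analysis

Let $\mathbb E_k$ denote expectation given $j_0,\ldots,j_{k-1}$. These indices determine all quantities in (7) and (9). Each iterate takes finitely many values, so integrability is automatic. We use Ville's inequality: a nonnegative supermartingale with initial value $N_0$ ever reaches a level $a>0$ with probability at most $N_0/a$.

### 4.1. Global convergence and last-iterate rate

Let $\mu^*:=b-Mx^*\in\partial G(x^*)$ and put

$$
H_k:=k\eta\langle\mu^k-\mu^*,x^k-x^*\rangle\ge0,\qquad
P_k:=P(z^k,\zeta^k),\qquad \hat P_k:=P(\hat z^k,\zeta^k).
$$

**Lemma 4.1 (Predictor).** For every $k\ge0$,

$$
\hat P_k+H_{k+1}\le P_k+H_k-\eta\langle p^k-x^*,M(y^k-x^*)\rangle .
$$

*Proof.* Write $\nu^k=\mu^k-\mu^*$ and $d^k=x^k-x^*$, so that $p^k-x^*=(k+1)d^{k+1}-kd^k$. Expanding both sides verifies

$$
\eta\langle(k+1)\nu^{k+1}-k\nu^k,p^k-x^*\rangle
=H_{k+1}-H_k+\eta k(k+1)\langle\nu^{k+1}-\nu^k,d^{k+1}-d^k\rangle .
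$$

The last term vanishes for $k=0$. For $k\ge1$ it is nonnegative because $\partial G$ is monotone.

Convexity of $f$ gives $\hat P_k-P_k\le\langle p^k-x^*,\hat z^k-z^k\rangle$. By (7),

$$
\hat z^k-z^k=-\eta M(y^k-x^*)-\eta[(k+1)\nu^{k+1}-k\nu^k].
$$

Substitution proves the claim. ∎

Call iteration $k$ *stable* if $6\eta L\|w^k\|_1\le1$. In that case $\pi_j^k\ge6\eta Lw_j^k$. Since $|\delta_j^k|\le w_j^k$, it follows that

$$
|\xi_j^k|\le\frac1{6L},\qquad
\pi_j^k(\xi_j^k)^2\le\frac{\eta(\delta_j^k)^2}{6Lw_j^k}\le\frac{\eta|\delta_j^k|}{6L}. \tag{11}
$$

The next lemma is the central estimate.

**Lemma 4.2 (Corrector).** At a stable iteration,

$$
\mathbb E_kP_{k+1}\le\hat P_k-\eta\langle p^k-x^*,M\delta^k\rangle-\eta L\|\delta^k\|^2 .
$$

*Proof.* Drop the index $k$. Let $u_i,J_i$ be the quantities of Lemma 2.1 for $(\hat z_i,\zeta_i)$, and let $c_i=(\hat z_i+\zeta_i)/2$. Suppose $j$ is drawn, and put $\Delta_i=-\xi_jM_{ij}$. By (11), $|\Delta_i|\le1/6$.

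For $i\ne j$, (4) and Lemma 2.1 bound the change in the $i$th term of $U$ by

$$
p_i\Delta_i+2\bigl(f(\zeta_i)+J_i\bigr)\Delta_i^2 .
$$

For $i=j$, the change is

$$
2f(c_j+\Delta_j/2)-u_j\le-J_j+f'(c_j)\Delta_j+\tfrac12f(c_j)\Delta_j^2 .
$$

Here $|f'(c_j)-p_j|\le|\delta_j|$ because $f'$ is increasing. Also $\frac12f(c_j)\le u_j/4\le2(f(\zeta_j)+J_j)$. The total change in $U$ is therefore at most

$$
-\xi_j\langle p,Me_j\rangle-J_j+L|\delta_j\xi_j|
+2\xi_j^2\sum_iM_{ij}^2f(\zeta_i)+2\xi_j^2\sum_iM_{ij}^2J_i . \tag{12}
$$

We average the five terms over $j$. The first has mean $-\eta\langle p,M\delta\rangle$, and the third has mean $\eta L\|\delta\|^2$. For the second, $\pi_j\ge6\eta Lu_j$ and Lemma 2.1 give

$$
-\sum_j\pi_jJ_j\le-3\eta L\bigl(\|\delta\|^2+\|J\|^2\bigr).
$$

For the fourth, $\sum_iM_{ij}^2f(\zeta_i)\le L^2(\beta+\omega_j)\le L^2w_j$. By (11), its mean is at most $\frac13\eta L\|\delta\|^2$. By (11) and (3), the mean of the fifth is at most

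$$
\frac{\eta}{6L}\sum_{i,j}2M_{ij}^2|\delta_j|J_i
\le\frac{\eta}{6L}\sum_{i,j}M_{ij}^2(\delta_j^2+J_i^2)
\le\frac{\eta L}6\bigl(\|\delta\|^2+\|J\|^2\bigr).
$$

Since $-3+1+\frac13+\frac16<-1$, the mean of (12) is at most $-\eta\langle p,M\delta\rangle-\eta L\|\delta\|^2$.

Finally, averaging preserves $z+\zeta$. The corrector thus changes this sum by $-\xi_jMe_j$, whose mean is $-\eta M\delta$. The linear term of $P$ contributes $\eta\langle x^*,M\delta\rangle$. ∎

Define

$$
V_k:=P_k+H_k+\|\rho^k\|_1,\qquad
W_K:=V_K+\eta\sum_{k<K}\langle p^k-x^*,M(p^k-x^*)\rangle .
$$

Then $0\le V_K\le W_K$ and $W_0=(2\ell+3)D\le5\ell D$.

**Lemma 4.3 (Uniform stability).** With probability at least $1-\theta$, every iteration is stable, and $W_k\le\bar V$ and $\|p^k\|_1\le4\bar V$ for all $k$.

*Proof.* Suppose $V_k\le\bar V$, so that $\eta LV_k\le1/48$. Lemma 2.2 gives $\|p^k-x^*\|_1\le2\hat P_k$ and $\|y^k-x^*\|_1\le2V_k$. Since $|M_{ij}|\le L$, Lemma 4.1 yields

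$$
\hat P_k\le V_k+4\eta LV_k\hat P_k\le V_k+\hat P_k/12 .
$$

Hence $U(\hat z^k,\zeta^k)\le2\hat P_k\le4V_k$. This also bounds $\|p^k\|_1$ and $\|\delta^k\|_1$. Moreover,

$$
\|\omega^k\|_1\le\|y^k\|_1\le2V_k,\qquad
\|\rho^{k+1}\|_1\le V_k+16\eta LV_k^2\le2V_k .
$$

Thus $\|w^k\|_1\le8V_k$, and iteration $k$ is stable.

Add Lemmas 4.1 and 4.2, and use $\|\rho^{k+1}\|_1-\|\rho^k\|_1=\eta L\|\delta^k\|^2$. The result is

$$
\mathbb E_kV_{k+1}\le V_k-\eta\langle p^k-x^*,M(p^k-x^*)\rangle .
$$

Therefore $W_k$, stopped when it first exceeds $\bar V$, is a nonnegative supermartingale. It is ever stopped with probability at most $W_0/\bar V\le\theta$. ∎

The method does not know $Mx^K$. It can nevertheless bound the residual using only quantities that it stores.

**Lemma 4.4 (Residual certificate).** With probability at least $1-\theta$, the following holds for every $K\ge1$ such that iterations $0,\ldots,K-1$ are stable:

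$$
K\eta\,r(x^K)\le\|z^K+\zeta^K\|_\infty+\frac16\log\frac{\|\rho^K\|_\infty}{\beta}+\log\frac{2n}\theta .
$$

*Proof.* Let $E^K:=\sum_{k<K}(\xi_{j_k}^ke_{j_k}-\eta\delta^k)$. Sum (7) and (10) over $k<K$, and use $\sum_{k<K}p^k=Kx^K$. This gives

$$
K\eta\,(Mx^K-b+\mu^K)=-(z^K+\zeta^K)-ME^K. \tag{13}
$$

Fix a row $i$ and a sign, and let $Y_k=\pm\xi_{j_k}^kM_{ij_k}$. Then $\sum_{k<K}(Y_k-\mathbb E_kY_k)=\pm(ME^K)_i$. At a stable iteration, $|Y_k|\le1$ by (11). Since $w^k\ge\rho^{k+1}$, (11) also gives

$$
\mathbb E_kY_k^2
\le\frac1{6L^2}\sum_jM_{ij}^2\,\frac{\rho_j^{k+1}-\rho_j^k}{\rho_j^{k+1}}
\le\frac1{6L^2}\sum_jM_{ij}^2\log\frac{\rho_j^{k+1}}{\rho_j^k}.
$$

These bounds telescope to $\sum_{k<K}\mathbb E_kY_k^2\le\frac16\log(\|\rho^K\|_\infty/\beta)$.

At a stable iteration we also have $\mathbb E_ke^{Y_k}\le\exp(\mathbb E_kY_k+\mathbb E_kY_k^2)$. Hence

$$
\exp\sum_{k<K}\bigl(Y_k-\mathbb E_kY_k-\mathbb E_kY_k^2\bigr),
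$$

stopped before the first unstable iteration, is a supermartingale starting at $1$. It reaches $2n/\theta$ with probability at most $\theta/(2n)$. A union bound over rows and signs, together with (13), completes the proof. ∎

**Theorem 4.5 (Last-iterate residual rate).** Under (3), with probability at least $1-2\theta$, Algorithm 1 satisfies

$$
r(x^K)\le\frac{960\,\ell\log(10n\ell/\theta)}{\theta}\cdot\frac{LD}{K}
\qquad\text{for all }K\ge1. \tag{14}
$$

On the same event, $\operatorname{dist}(x^K,S)\to0$. In particular, for fixed $\theta$, a residual of at most $\epsilon\le LD$ is reached after reading $O(\ell^2LD/\epsilon)$ rows and columns.

*Proof.* Work on the intersection of the events of Lemmas 4.3 and 4.4, and put $\Lambda=\log(2\bar V/\beta)=\log(10n\ell/\theta)$. For $Z=z^K+\zeta^K$, convexity and Lemma 2.2 give

$$
\beta e^{|Z_i|/2}\le2f(Z_i/2)\le U(z^K,\zeta^K)\le2\bar V .
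$$

Thus $\|Z\|_\infty\le2\Lambda$. Since $\|\rho^K\|_\infty\le\bar V$, Lemma 4.4 yields $K\eta\,r(x^K)\le4\Lambda$. By (5), this is (14).

The iterates are averages of the $p^k$ and hence are bounded. The graph of $\Phi$ is closed, so (14) places every cluster point in $S$. ∎

The bound remains competitive when the solution is not localized. Take $D=\sqrt n\|x^*\|$ and $K=nN$, which costs as much as $O(N)$ dense matrix–vector products. Then (14) gives Euclidean residual $O(\ell^2L\|x^*\|/N)$. Up to the factor $\ell^2$, this is the rate of the anchored extragradient method [7], with $L$ in place of the global Lipschitz constant.

### 4.2. Linear rate for sparse solutions

Assume now that

$$
\operatorname{sym}(M)\succeq mI,\quad m>0,\qquad \kappa:=L/m\ge1. \tag{15}
$$

The solution is then unique. For $1\le s\le n$, let $\mathcal T_s(x)$ keep $s$ entries of $x$ of largest modulus and set the others to zero. Put $\sigma_s:=\|x^*-\mathcal T_s(x^*)\|_1$, which vanishes when $x^*$ is $s$-sparse. We need a standard thresholding estimate.

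**Lemma 4.6.** For every $x$, we have $\|\mathcal T_s(x)-x^*\|_1\le\sigma_s+3\sqrt s\,\|x-x^*\|$.

*Proof.* Let $C$ and $C^*$ be the index sets kept for $x$ and $x^*$. Then

$$
\|\mathcal T_s(x)-x^*\|_1=\|(x-x^*)_C\|_1+\sigma_s+\|x^*_{C^*\setminus C}\|_1-\|x^*_{C\setminus C^*}\|_1 .
$$

Since $\|x_{C^*\setminus C}\|_1\le\|x_{C\setminus C^*}\|_1$, the last difference is at most $\|(x-x^*)_{C\triangle C^*}\|_1$. Apply the Cauchy–Schwarz inequality on $C$ and on $C\triangle C^*$. ∎

The *restarted method* begins with $\bar x^0=0$. Stage $t=0,1,\ldots$ uses $D_t=2^{-t}D$ and has three steps.

1. Translate the origin to $\bar x^t$, replacing $b$ by $b-M\bar x^t$ and $G$ by $G(\bar x^t+\cdot)$. This reads at most $s$ columns.
2. Perform $N$ independent runs of Algorithm 1 with radius $D_t$, confidence parameter $1/4$ and $K=\lceil48\cdot720^2s\kappa\ell^2\rceil$ iterations. Translate each output back and apply $\mathcal T_s$.
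3. Let $\bar x^{t+1}$ be a candidate within $\ell_1$-distance $D_t/3$ of more than half of the candidates. If there is none, take any candidate.

Step 3 is the median device of Nemirovski and Yudin [24].

**Theorem 4.7 (Linear convergence).** Suppose (3) and (15) hold. Let $0<\epsilon<D$ with $\epsilon\ge12\sigma_s$, and set $T=\lceil\log_2(D/\epsilon)\rceil$ and $N=\lceil8\log(T/\theta)\rceil$. With probability at least $1-\theta$, the $s$-sparse vector $\bar x^T$ satisfies $\|\bar x^T-x^*\|_1\le\epsilon$. The number of rows and columns read is

$$
O\bigl(s\kappa\,\ell^2\,T\log(T/\theta)\bigr).
$$

*Proof.* Suppose $t<T$ and $\|\bar x^t-x^*\|_1\le D_t$. Consider one run, written in the original coordinates. Its threshold in (5) is $\bar V=20\ell D_t$. By Lemma 4.3, with probability at least $3/4$,

$$
m\|x^K-x^*\|^2\le\frac mK\sum_{k<K}\|p^k-x^*\|^2\le\frac{\bar V}{\eta K}=\frac{48L\bar V^2}{K}.
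$$

The choice of $K$ then gives $\sqrt s\,\|x^K-x^*\|\le D_t/36$. Since $\sigma_s\le\epsilon/12\le D_t/12$, Lemma 4.6 places the candidate within $D_t/6$ of $x^*$. Call such a candidate good.

By Hoeffding's inequality, more than half of the candidates are good, except with probability $e^{-N/8}\le\theta/T$. In that case every good candidate qualifies in step 3. Every qualifying candidate is within $D_t/3$ of a good one, so $\|\bar x^{t+1}-x^*\|_1\le D_t/2$. Induction and a union bound prove the error estimate. Each stage reads $O(NK+s)$ rows and columns. ∎

This count does not depend on the position of the support or on the bandwidth of $M$. These are the two features that drove CPPC to its iteration cap in the experiments of [5].

## 5. Lower complexity bounds

All instances below are AVEs, with $A=I+M$ and $\Phi(x)=Mx+2\min\{x,0\}-b$. Thus every $x^*\ge0$ with $Mx^*=b$ is a solution. A method is given $b$ and the parameters, and pays only for reading the matrix.

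### 5.1. Randomized methods

Here a method may read individual entries in any adaptive order.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following properties. They hold even if $A$ is symmetric and its diagonal is known.

(i) Let $s\ge2$, $\kappa\ge224$ and $n\ge s\kappa$. Suppose a method attains $\|x-x^*\|_1\le\|x^*\|_1/4$ with probability at least $1/2$ on every AVE with $L/m\le\kappa$ and an $s$-sparse solution. Then on some such AVE it reads at least $c\,ns\kappa$ entries in expectation.

(ii) Let $4000\le LD/\epsilon\le n$. Suppose a method attains $r(x)\le\epsilon$ with probability at least $1/2$ on every AVE satisfying (3). Then on some such AVE it reads at least $c\,nLD/\epsilon$ entries in expectation.

*Proof.* Take integers $d\ge16$ and $h\ge1$ with $4hd\le n$. Fix disjoint index sets $C_1,\ldots,C_h$ of size $d$, and let $C_0$ contain the remaining indices. Choose $i_\nu\in C_\nu$ and distinct $j_\nu\in C_0$ uniformly at random. Set

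$$
M=dI+\sum_{\nu=1}^h\Bigl(\mathbf 1_{C_\nu}\mathbf 1_{C_\nu}^\top-d\,e_{i_\nu}e_{j_\nu}^\top-d\,e_{j_\nu}e_{i_\nu}^\top\Bigr),
\qquad b=\sum_{\nu=1}^h\mathbf 1_{C_\nu}.
$$

The solution is $x^*=\sum_\nu(e_{i_\nu}+e_{j_\nu})$. Rows and columns have norm at most $2d$. Neither $b$ nor the diagonal depends on the hidden pairs.

The matrix is block diagonal, with nontrivial blocks on the sets $C_\nu\cup\{j_\nu\}$. On such a block its quadratic form is $Q_0+Q_1+Q_2$, where

$$
Q_0=\Bigl(\sum_{l\in C_\nu}x_l\Bigr)^2,\qquad
Q_1=d(x_{i_\nu}-x_{j_\nu})^2,\qquad
Q_2=d\sum_{l\in C_\nu\setminus\{i_\nu\}}x_l^2 .
$$

We have $x_{i_\nu}^2\le2Q_0+2Q_2$ and $x_{j_\nu}^2\le2x_{i_\nu}^2+Q_1$. The squared norm of $x$ on the block is therefore at most $7(Q_0+Q_1+Q_2)$. Hence $M\succeq I/7$.

*Claim.* A method that names at least half of the indices $i_\nu$ correctly, with probability at least $1/2$, reads at least $nhd/256$ entries in expectation.

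Fix $\nu$, and condition on the random seed and on the other pairs. The pair $(i_\nu,j_\nu)$ is then uniform over $dn'$ positions, where $n'=n-hd-h+1\ge n/2$. Let $q_\nu$ count the entries read in $C_\nu\times C_0$ or its transpose, and let $q=dn'/16$.

Compare the run with a reference run in which the two entries $-d$ of pair $\nu$ are replaced by zero. The runs agree until one of these entries is read. Suppose $q_\nu\le q$ and $i_\nu$ is named correctly. Then either the pair is among the first $\lfloor q\rfloor$ such positions read in the reference run, or the reference run names $i_\nu$. Each event has probability at most $1/16$. Therefore

$$
\Pr(q_\nu>q)\ge\Pr(i_\nu\text{ is named correctly})-\tfrac18 .
$$

The right sides sum to at least $h/4-h/8$. The counts $q_\nu$ refer to disjoint sets of entries, so the expected total is at least $hq/8\ge nhd/256$. This proves the claim.

Given an output $x$, name an index that maximizes $x$ on each $C_\nu$.

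For (i), take $h=\lfloor s/2\rfloor$ and $d=\lfloor\kappa/14\rfloor$. Each wrong name contributes at least $1$ to $\|x-x^*\|_1$. An error of at most $\|x^*\|_1/4=h/2$ therefore leaves at least half of the names correct, and the claim applies.

For (ii), take $d=16$. Multiply $M$ by $\lambda=L/32$, $x^*$ by $\alpha=58\epsilon/\lambda$, and $b$ by $\lambda\alpha$. With $h=\lfloor LD/(3712\epsilon)\rfloor$, condition (3) holds. Each block has at most $17$ coordinates and is $(\lambda/7)$-strongly monotone. Thus $r(x)\le\epsilon$ implies

$$
\|x-x^*\|_\infty\le7\sqrt{17}\,\epsilon/\lambda<\alpha/2 .
$$

All names are then correct, and the claim applies again. ∎

### 5.2. Deterministic coordinate selection

Now a query returns both row $j$ and column $j$.

**Theorem 5.2.** Consider any deterministic method.

(i) Let $\kappa\ge2$. To guarantee $\|x-x^*\|_1<\|x^*\|_1$ on all AVEs with $L/m\le\kappa$ and a nonzero $s$-sparse solution, the method needs more than $\min\{n,\lfloor s^2\kappa^2/2\rfloor\}-2s$ queries.

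(ii) To guarantee $r(x)\le\epsilon$ on all AVEs satisfying (3), it needs at least $\min\{n,\lfloor(LD/(3\epsilon))^2\rfloor\}-1$ queries.

*Proof.* Let $N$ denote the minimum in the relevant statement, and take $s=1$ in (ii). We may assume $N\ge2s$. We use $N$ coordinates and pad the others with a multiple of the identity and a zero right-hand side.

For an ordering of the $N$ indices, let $C$ consist of the last $s$. Put $B_{ij}=1=-B_{ji}$ if $i\notin C$ and $i$ precedes $j$, and let all other entries be zero. For $M=I+B/s$ and $b=\mathbf 1$, the solution is $\mathbf 1_C$. The margin is $1$, and the squared row and column norms are at most $1+(N-1)/s^2$.

An adversary gives each newly queried index the first free position in the ordering. For the first $N-s$ positions, this determines the row and column of that index.

For (i), the norm bound gives $L/m\le\kappa$. After at most $N-2s$ queries, two disjoint choices of $C$ remain possible. Their solutions are at $\ell_1$-distance $2s$, so any output has error at least $s$ on one of them.

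For (ii), take $M=\lambda(I+B)$ and $b=\lambda D\mathbf 1$ with $\lambda=3\epsilon/D$. Then (3) holds. With $\tilde x=x/D$, the requirement $r(x)\le\epsilon$ reads $\|\Psi\|_\infty\le1/3$, where

$$
\Psi=(I+B)\tilde x+(2/\lambda)\min\{\tilde x,0\}-\mathbf 1 .
$$

After at most $N-2$ queries, two indices $i,j$ can still occupy the last two positions in either order. Exchanging them changes $\Psi_i$ by $\pm2\tilde x_j$. Success in both cases therefore forces $|\tilde x_j|\le1/3$.

Place $j$ last, and let $a$ be the first index. Rows $a$ and $j$ of $I+B$ sum to $2e_j^\top$. Hence $\Psi_a+\Psi_j\le2\tilde x_j-2\le-4/3$, contradicting $\|\Psi\|_\infty\le1/3$. ∎

Consequently, no deterministic method that reads a bounded number of rows and columns per iteration has a residual bound $\widetilde O(LD/K^\alpha)$ with $\alpha>1/2$. Random selection is necessary for (14).

## 6. Conclusion

A monotone AVE can be solved from a number of rows and columns governed by its solution, with only logarithmic dependence on the dimension. In the sublinear range, the randomized entry complexity is $\widetilde\Theta(nLD/\epsilon)$ for residual $\epsilon$, and $\widetilde\Theta(ns\kappa)$ for a constant-factor error reduction with an $s$-sparse solution. The randomized lower bounds hold for symmetric matrices, so nonsymmetry costs at most logarithmic factors in the worst case. The same upper bounds hold for every inclusion of the form (2).

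The constants have not been optimized, and we report no numerical experiments. It remains open whether the logarithmic factors can be removed and whether the deterministic lower bounds are attained.

## References

[1] O. L. Mangasarian, R. R. Meyer, Absolute value equations, *Linear Algebra Appl.* 419 (2006) 359–367.

[2] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P. M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319.

[3] T. Luo, J. Liu, C. Chen, Q. Wang, A monotone block coordinate descent method for solving absolute value equations, arXiv:2412.11833.

[4] J. Xie, H.-D. Qi, D. Han, Randomized iterative methods for generalized absolute value equations: solvability and error bounds, arXiv:2405.04091.

[5] H. Wang, Y. Xia, A line-search-free coordinate proximal predictor–corrector method for monotone absolute value equations, arXiv:2608.24346.

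[6] X. Liu, Y. Xia, Mini-extragradient methods, arXiv:2511.15254.

[7] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *ICML*, 2021.

[8] Y. Carmon, Y. Jin, A. Sidford, K. Tian, Variance reduction for matrix games, *NeurIPS*, 2019.

[9] A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, *COLT*, 2022.

[10] X. Cai, A. Alacaoglu, J. Diakonikolas, Variance reduced Halpern iteration for finite-sum monotone inclusions, *ICLR*, 2024.

[11] J. Diakonikolas, A block coordinate and variance-reduced method for generalized variational inequalities of Minty type, arXiv:2411.00979.

[12] M. D. Grigoriadis, L. G. Khachiyan, A sublinear-time randomized approximation algorithm for matrix games, *Oper. Res. Lett.* 18 (1995) 53–58.

[13] K. L. Clarkson, E. Hazan, D. P. Woodruff, Sublinear optimization for machine learning, *J. ACM* 59 (2012), article 23.

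[14] Y. Carmon, Y. Jin, A. Sidford, K. Tian, Coordinate methods for matrix games, *FOCS*, 2020; arXiv:2009.08447.

[15] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, *SIAM J. Optim.* 20 (2010) 2807–2832.

[16] A. Cohen, W. Dahmen, R. DeVore, Adaptive wavelet methods II: beyond the elliptic case, *Found. Comput. Math.* 2 (2002) 203–245.

[17] J. Weare, R. J. Webber, Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver, arXiv:2309.17270.

[18] T. C. Kwok, Z. Wei, M. Yang, On solving asymmetric diagonally dominant linear systems in sublinear time, arXiv:2509.13891.

[19] A. Defazio, F. Bach, S. Lacoste-Julien, SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives, *NIPS*, 2014.

[20] U. Ghai, E. Hazan, Y. Singer, Exponentiated gradient meets gradient descent, *ALT*, 2020.

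[21] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967) 957–961.

[22] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *COLT*, 2020.

[23] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *J. Mach. Learn. Res.* 12 (2011) 2121–2159.

[24] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
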